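# Mean-Field Isotropic Consensus-Based Optimization Exploits Separability in Every Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field limit, anisotropic consensus-based optimization (CBO) minimizes an additively separable objective with a weight parameter $\alpha$ independent of the ambient dimension $D$, provided that the noise is aligned with the separable structure. Isotropic noise couples all coordinates and is believed to forfeit this property. We prove that, for Gaussian initial data, isotropic CBO has the property in every orthonormal frame, without knowing or learning the frame. It suffices that $\alpha\gtrsim\mathbf d\log(2\mathbf d)$, where $\mathbf d$ is the largest dimension of a component, and this is optimal up to the logarithm. For components of quadratic growth, the result holds on every fixed time horizon. For general tractable components, it holds up to an explicit sharp threshold, beyond which a single coordinate can be carried to distance of order $\sqrt D$. The threshold is never reached if the minimizer lies inside the sphere on which the initial law concentrates. Misaligned anisotropic noise can require $\alpha\gtrsim D$ even then. The main tool is a dimension-free estimate for the score of the mean-field law.

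**Keywords:** global optimization, consensus-based optimization, additively separable functions, isotropic diffusion, Fokker–Planck equations, stochastic flows

**AMS subject classifications:** 65K10, 90C26, 35Q84, 60H10

## 1 Introduction

Global optimization in high dimension is feasible only for objectives with structure. A basic example is a sum of functions of a few variables each. The variables in which an objective splits need not be those in which it is presented, so we allow an arbitrary orthonormal frame.

**Assumption 1.1 (separability in a frame).** There is an orthogonal matrix $\mathcal B=(\mathcal B_1|\cdots|\mathcal B_L)$, with $\mathcal B_\ell\in\mathbb R^{D\times d_\ell}$, such that
$$\mathcal E(x)=\sum_{\ell=1}^L\mathcal E_\ell(\mathcal B_\ell^\top x).$$

We call $\mathbf d=\max_\ell d_\ell$ the intrinsic dimension and denote the minimizer of $\mathcal E$ by $x^*$.

Consensus-based optimization [14] moves a population of particles toward a weighted mean while perturbing them randomly. In the mean-field limit, a particle $X_t$ with law $\rho_t$ is attracted by the consensus point
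$$m_t=\int x\,d\Pi_t(x),\qquad d\Pi_t=\frac{e^{-\alpha\mathcal E}\,d\rho_t}{\int e^{-\alpha\mathcal E}\,d\rho_t}.\tag{1.1}$$
The isotropic dynamics [14] and the anisotropic dynamics [6] are
$$dX_t=-\lambda(X_t-m_t)\,dt+\frac{s}{\sqrt D}\,|X_t-m_t|\,dB_t,\tag{1.2}$$
$$dX_t=-\lambda(X_t-m_t)\,dt+s\operatorname{diag}(X_t-m_t)\,dB_t.\tag{1.3}$$
With this normalization they have the same total noise intensity, and the usual contraction condition is $2\lambda>s^2$ for both.

Bonandin, Riedl and Veneruso [3] showed that (1.3) splits into $L$ independent dynamics when $\mathcal B$ is a permutation matrix and $\rho_0$ is a product. They deduced that every coordinate converges for all $\alpha>\alpha_0$, with $\alpha_0$ independent of $D$. Equation (1.2) does not split, and both [3, Sections 5.2 and 6] and [7] regard isotropic CBO as unable to use separability. The experiments in [3] indeed find no difference between its performance on the standard and on the rotated Rastrigin function.

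These experiments admit a second reading. Equation (1.2) commutes with rotations, and a rotated Rastrigin function still satisfies Assumption 1.1 with $\mathbf d=1$. *Does isotropic CBO benefit from separability in no frame, or in all of them?*

### 1.1 Contributions and main result

We answer this question at the mean-field level, where the splitting of [3] takes place. Let $\rho_0=\mathcal N(x^*+b,I_D)$, with $b$ bounded in each coordinate of the frame, and set
$$\mu=\frac{|b|}{\sqrt D},\qquad \chi_t=\mu^2\big(1-e^{-s^2t}\big).\tag{1.4}$$
The following statement is made precise in Theorems 3.1 and 3.2.

**Theorem 1.2 (informal).** Fix a horizon $T$ and a small accuracy. Let $\alpha_0$ be the least number such that, for all $\alpha>\alpha_0$, the consensus point has this accuracy on $[0,T]$ in every coordinate of the frame. In the worst case over each class, $\alpha_0$ behaves as follows.

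| Dynamics | Components | $\alpha_0$ |
|---|---|---|
| isotropic, any frame | tractable, quadratic growth | $O(\mathbf d\log 2\mathbf d)$ |
| isotropic, any frame, $\chi_T<1$ | tractable | $O(\mathbf d\log 2\mathbf d)$ |
| isotropic, any frame, $\chi_T>1$ | tractable, $\mathbf d=1$ | $\Omega(D)$ |
| anisotropic, worst frame, any $\mu>0$ | tractable, $\mathbf d=1$ | $\Omega(D)$ |
| isotropic | tractable, quadratic growth, $\mathbf d=D$ | $\Omega(D)$ |

The first and last rows show that isotropic CBO does benefit from separability. The second and fourth show that, for an unknown frame, it can have a bounded threshold where anisotropic CBO needs one of order $D$. The third identifies what aligned anisotropic noise achieves and isotropic noise does not.

The closest earlier results are the following.

- The threshold for isotropic CBO in [10, Theorem 3.7] contains $-\log\rho_0(B_r(x^*))$ for a small radius $r$. It therefore grows at least linearly in $D$.
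- The dimension-free threshold in [3, Theorem 3.5], which builds on [9], requires anisotropic noise aligned with the frame.
- Fiedler and Roith [7] estimate an unknown, possibly non-orthogonal frame from sampled Hessians and then run anisotropic CBO in the new coordinates. This requires smoothness and an identifiability condition, and the guarantee of [3] applies when the estimate is exact. We need neither assumption and leave the dynamics unchanged.

### 1.2 Organization

Section 2 states the assumptions. Section 3 presents the main results and the proof strategy. Section 4 contains the proofs, and Section 5 concludes.

### 1.3 Related analysis of consensus-based optimization

Well-posedness of the mean-field dynamics is treated in [5, 9]. The Fokker–Planck equations are studied in fixed dimension in [11] for isotropic noise and in [13] for anisotropic noise. Strong error estimates for the particle scheme are proved in [4].

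We take from [9, 10] the combination of a quantitative Laplace principle with a continuity argument, and from [3] the coordinatewise error functional. The representation of solutions by stochastic flows [12] and the control interpretation of their logarithms [8] are classical. The failure for $\chi_T>1$ resembles condensation in the spherical model [2].

### 1.4 Notation

The Euclidean, $\ell^1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. For a random vector $F$ we write $\|F\|_p=(\mathbb E|F|^p)^{1/p}$. The standard basis is $e_1,\dots,e_D$. Positive constants $c,C$ may change from line to line. They never depend on $D$, $L$, $\mathbf d$, $\mathcal B$ or $\alpha$.

## 2 Assumptions on the components and the initial law

Let $f_\ell(y)=\mathcal E_\ell(\mathcal B_\ell^\top x^*+y)-\min\mathcal E_\ell$ for $y\in\mathbb R^{d_\ell}$.

**Assumption 2.1 (tractability).** The $f_\ell$ are continuous. There are $\Lambda\ge1$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that, for all $\ell$,

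- **(T1)** $f_\ell(y)\ge\omega(|y|_\infty)$ for $y\neq0$;
- **(T2)** $f_\ell(y)\le\Lambda d_\ell|y|_\infty$ for $|y|_\infty\le1$.

Condition (T1) follows from the componentwise inverse continuity condition [3, Assumption 2.10], and (T2) is a Lipschitz bound at the minimizer. We say that the components have *quadratic growth* if in addition

- **(Q)** $f_\ell(y)\ge|y|^2/\Lambda-\Lambda d_\ell$ for all $y$ and $\ell$.

Rotated Rastrigin functions satisfy all three conditions with $\mathbf d=1$, and with $\Lambda,\omega$ independent of $D$.

**Assumption 2.2 (initial law).** $\rho_0=\mathcal N(x^*+b,I_D)$ with $|\mathcal B^\top b|_\infty\le K$.

Other isotropic Gaussians reduce to this case by rescaling. The bound on $b$ gives each component initial mass near its minimizer, as is also required in [3]. It implies $\mu\le K$.

A *solution* is a process satisfying (1.1) and either (1.2) or (1.3), with $t\mapsto m_t$ continuous. Solutions exist and are unique if $\mathcal E$ has a linearly growing local Lipschitz constant and is bounded or grows quadratically at infinity [5, 9]. All our examples are of this type. Our estimates hold for every solution and do not involve the constants in these conditions.

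## 3 Discussion of the main results

We use the error functional of [3], written in the frame $\mathcal B$:
$$\mathcal V_k(\rho)=\frac12\int\big(\mathcal B^\top(x-x^*)\big)_k^2\,d\rho(x),\qquad\mathcal V_\infty=\max_k\mathcal V_k.$$

### 3.1 Global convergence in every frame

**Theorem 3.1.** Fix $\lambda,s,T,K,\varepsilon>0$, $\theta\in(0,1)$, $\Lambda$ and $\omega$. There is $C_0$, depending only on these data, with the following property. Let Assumptions 1.1, 2.1 and 2.2 hold, and suppose that

$$\text{(i) condition (Q) holds,}\qquad\text{or}\qquad\text{(ii) }\chi_T\le1-\theta.$$

If $\alpha\ge C_0\,\mathbf d\log(2\mathbf d)$, then every solution of the isotropic dynamics (1.2) satisfies, for all $t\in[0,T]$,
$$|\mathcal B^\top(m_t-x^*)|_\infty\le\varepsilon,\qquad\mathcal V_\infty(\rho_t)\le\mathcal V_\infty(\rho_0)\,e^{-(2\lambda-s^2)t}+\varepsilon.$$

Since $\mathcal V_\infty(\rho_0)\le(1+K^2)/2$, the horizon needed for a given accuracy is also independent of $D$ when $2\lambda>s^2$. If $\mu\le1$, then (ii) holds for every $T$, with $\theta=e^{-s^2T}$. Geometrically, $\mu\le1$ says that $x^*$ lies within the sphere of radius $\sqrt D$ on which $\rho_0$ concentrates.

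### 3.2 Sharpness

For a frame $\mathcal B$, write $y=\mathcal B^\top x$ and consider
$$\mathcal E(x)=\min\{y_1,1\}^2+(y_1-\sqrt D)_+^2+\sum_{k\ge2}y_k^2,\qquad\mathcal B^\top b=\mu\sqrt{\tfrac D{D-1}}\,(0,1,\dots,1)^\top.\tag{3.1}$$
This is a paraboloid with a plateau in one coordinate. It satisfies Assumptions 1.1, 2.1 and 2.2 with $\mathbf d=\Lambda=1$, $\omega(r)=\min\{r,1\}^2$ and $K=2\mu$. It does not satisfy (Q) uniformly in $D$.

**Theorem 3.2.** Fix $\lambda,s,T,\mu>0$. There are $c,C>0$ such that the following hold for $D\ge C$.

**(a)** Let $\mathcal B=I_D$, $b=\mu(1,\dots,1)^\top$ and $\mathcal E(x)=\min\{4|x|^2,\,1+|x-2e_1|^2\}$. For $\alpha=D/2$, the isotropic dynamics satisfies $(m_t)_1\ge1$ on $[0,T]$, and $\mathcal V_\infty(\rho_T)\ge\frac12(1-e^{-\lambda T})^2$.

**(b)** Suppose that $\chi_T>1$. In every frame, the isotropic dynamics for (3.1) satisfies $\mathcal V_\infty(\rho_T)\ge cD$ whenever $C\le\alpha\le cD$.

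**(c)** There is a frame in which the anisotropic dynamics for (3.1) satisfies $\mathcal V_\infty(\rho_T)\ge cD$ whenever $C\le\alpha\le cD$.

The objective in (a) lies between $|x|^2/5$ and $4|x|^2$. It thus satisfies (T1), (T2) and (Q) with $L=1$ and absolute constants, so the dependence on $\mathbf d$ in Theorem 3.1 is optimal up to the logarithm. By (b), the threshold $\chi_T=1$ is sharp.

**Remark 3.3 (number of particles).** These results concern $\alpha$, and we make no claim that the required number of particles is independent of $D$. Already at $t=0$, and for either noise, the relative second moment of the weights $e^{-\alpha\mathcal E}$ is a product of $L$ factors larger than one. This is the familiar cause of weight collapse [1]. Theorem 3.1 is therefore compatible with the advantage of aligned anisotropic noise observed for finite swarms in [3]. It shows that, for the Rastrigin function, the dependence of $\alpha_0$ on $D$ does not explain that advantage.

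**Proof strategy.** It is not enough to approximate $\rho_t$ by a product measure on typical events. The measure $\Pi_t$ lives near $x^*$, on a set whose $\rho_t$-mass is exponentially small in $D$.

We instead represent the density of $\rho_t$ by a flow of random rotations and dilations. Near $x^*$, its score turns out to be that of a Gaussian, up to controlled errors in each coordinate. The precision of this Gaussian is proportional to $1-\chi_t$. By contrast, for $m\equiv x^*$ the covariance of $\rho_t$ is $e^{-(2\lambda-s^2)t}(1+\chi_t)I_D$, which shows no transition. We then prove that $\Pi_t$ stays in the region where the score estimate holds, and apply a Laplace principle to one block conditionally on the others.

## 4 Proof details for the main results

We normalize $x^*=0$ and $\min\mathcal E=0$, and put
$$\sigma=\frac s{\sqrt D},\qquad\kappa=\lambda+2\sigma^2,\qquad M_t^2=\int_0^t|m_r|^2dr,\qquad\Phi(z)=e^{\langle b,z\rangle-|z|^2/2}.$$
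In Sections 4.1 and 4.2, $m$ is an arbitrary continuous path, $\rho_t$ is the law of (1.2) driven by this path, and $|b|\le K\sqrt D$. Constants there depend only on $\lambda,s,T,K$.

### 4.1 Representation of the density

Let $W$ be a scalar Brownian motion. Let $A$ be an independent skew-symmetric matrix process whose entries above the diagonal are independent standard Brownian motions. For fixed $t\le T$ define
$$dZ_r=(\kappa\,dr+\sigma\,dW_r+\sigma\,dA_r)(Z_r-m_{t-r}),\quad Z_0=x,\qquad w_t(x)=\mathbb E\,\Phi(Z_t).$$
We write $\zeta$ for the solution with $x=0$, and $\bar w$ for the function $w$ obtained with $m\equiv0$. Note that $\bar w_t(0)=1$.

**Lemma 4.1.** Let $\gamma=\sigma^2(D-1)/2$. Then $Z_r=G_rO_rx+\zeta_r$, where
$$G_r=e^{(\kappa+s^2/2-\sigma^2)r+\sigma W_r},\qquad dO_r=\sigma\,dA_r\,O_r-\gamma O_r\,dr,\quad O_0=I_D,$$
and $O_r$ is orthogonal. Moreover,
$$\partial_tw=\mathcal L_tw:=\frac{\sigma^2}2|x-m_t|^2\Delta w+\kappa\langle x-m_t,\nabla w\rangle,\tag{4.1}$$
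and $\rho_t$ has density $\rho_0(0)\,e^{D(\lambda+\sigma^2)t}\,w_t$.

*Proof.* The Stratonovich form of the equation for $O$ has no drift, so $O$ is orthogonal. Itô's formula gives $d(GO)=(\kappa\,dr+\sigma\,dW+\sigma\,dA)GO$, which proves the decomposition.

For a vector $y$, the increment $(dW+dA)y$ has covariance
$$\big(yy^\top+(|y|^2I_D-yy^\top)\big)dr=|y|^2I_D\,dr.$$
Hence $Z$ has generator $\mathcal L_{t-r}$ at time $r$. Since $G^{\pm1}$ and $\zeta$ have all moments, $w_t$ is a Schwartz function, uniformly in $t\le T$, and (4.1) is Kolmogorov's equation.

The Fokker–Planck equation of (1.2) expands to
$$\partial_t\rho=\lambda\operatorname{div}((x-m_t)\rho)+\tfrac{\sigma^2}2\Delta(|x-m_t|^2\rho)=\mathcal L_t\rho+D(\lambda+\sigma^2)\rho,$$
so the stated density solves it. To identify this solution with $\rho_t$, test it against $\mathbb E[\varphi(X_t)\mid X_r=x]$ for $\varphi\in C_c^\infty$. This function is smooth with bounded derivatives, because $X$ also has the generator of an affine equation. ∎

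**Lemma 4.2.** For all $D\ge1$, $t\le T$, $R>0$ and $x,x'\in\mathbb R^D$,
$$\|Z_t\|_{4D}\le C(|x|+M_t),\qquad\mathbb P\Big(\sup_{r\le t}|Z_r|\ge R\Big)\le\Big(\frac{C(|x|+M_t)}R\Big)^{4D},\tag{4.2}$$
$$\big|w_t(x)^{1/D}-\bar w_t(x')^{1/D}\big|\le C\,\frac{|x-x'|+M_t}{\sqrt D},\tag{4.3}$$
$$e^{-C(D+|x|^2+M_t^2)}\le w_t(x)\le\min\Big\{e^{K^2D/2},\Big(\frac{C(D+M_t^2)}{|x|^2}\Big)^{D}\Big\}.\tag{4.4}$$

*Proof.* Let $p=2D$, $C_1=3\kappa+10s^2$ and $F_r=|Z_r|^2+C_1\int_r^t|m_{t-u}|^2du$. Since $2p\sigma^2=4s^2$, the Itô drift of $F_r^p$ is at most
$$pF_r^{p-1}\big(2\kappa\langle Z_r,Z_r-m_{t-r}\rangle+5s^2|Z_r-m_{t-r}|^2-C_1|m_{t-r}|^2\big)\le pC_1F_r^p.$$
Thus $e^{-pC_1r}F_r^p$ is a nonnegative supermartingale, which gives (4.2).

The function $\Phi(z)^{1/D}=e^{\mu^2/2-|z-b|^2/(2D)}$ is Lipschitz with constant $C/\sqrt D$, and $\|G_t^{\pm1}\|_{4D}\le C$. Since $w_t(x)^{1/D}=\|\Phi(Z_t)^{1/D}\|_D$, Minkowski's inequality and (4.2) for $\zeta$ give (4.3).

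The lower bound in (4.4) follows from Jensen's inequality and (4.2). The first upper bound holds because $\Phi\le e^{|b|^2/2}$. For the second, combine $|x|^2\le2G_t^{-2}(|Z_t|^2+|\zeta_t|^2)$ with $|z|^2\Phi(z)^{1/D}\le CD$ to get
$$|x|^2\Phi(Z_t)^{1/D}\le CG_t^{-2}(D+|\zeta_t|^2).$$
Now take $L^D$ norms and use the Cauchy–Schwarz inequality. ∎

**Lemma 4.3.** If $\chi_T\le1-\theta$ and $D\ge2/\theta$, then for all $t\le T$ and $x$,
$$\bar w_t(x)\le\mathbb E\exp\Big(G_t|\langle b,x\rangle|-\frac\theta4G_t^2|x|^2\Big).$$

*Proof.* The process $e^{-\gamma(t-r)}\langle b,O_rx\rangle$, $r\le t$, is a martingale. Its total quadratic variation is at most
$$\sigma^2|b|^2|x|^2\,\frac{1-e^{-2\gamma t}}{2\gamma}\le\frac D{D-1}\chi_T|x|^2\le\Big(1-\frac\theta2\Big)|x|^2.$$
Condition on $G_t$, which is independent of $O$, and apply the exponential martingale bound to $\mathbb E\,\Phi(G_tO_tx)$. ∎

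### 4.2 A dimension-free score estimate

**Proposition 4.4.** Let $\psi_t=e^{(2\kappa+s^2)t}(1-\chi_t)$. There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, $D\ge1/\delta$ and $t\le T$, and let $v$ be a unit vector with $|\langle v,b\rangle|\le K$. Suppose that $|m_r|\le\delta^2\sqrt D$ and $|\langle v,m_r\rangle|\le1$ for $r<t$. Then
$$\big|\partial_v\log w_t(x)+\psi_t\langle v,x\rangle\big|\le C\big(1+\sqrt\delta\,|\langle v,x\rangle|\big)\qquad\text{for }|x|\le\delta^2\sqrt D.\tag{4.5}$$

*Proof.* **Step 1: estimates on a larger ball.** Let $|x|\le\delta\sqrt D$, and define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\Phi(Z_t)/w_t(x)$. By (4.2), $\|Z_t\|_{4D}\le C\delta\sqrt D$. The $L^D$ and $L^{2D}$ norms of $\Phi(Z_t)^{1/D}$ are therefore both $1+O(\delta)$, so
$$\|d\mathbb Q/d\mathbb P\|_2\le e^{C\delta D}.\tag{4.6}$$
Put $p=\delta D\ge1$. For every random variable $F$, (4.6) gives
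$$\mathbb E_{\mathbb Q}|F|\le(\mathbb E_{\mathbb Q}|F|^p)^{1/p}\le C\|F\|_{2p}.$$

Differentiating $w_t(x)=\mathbb E\,\Phi(G_tO_tx+\zeta_t)$ yields
$$\nabla\log w_t=\mathbb E_{\mathbb Q}\big[G_tO_t^\top(b-Z_t)\big],\qquad q(t,x):=\frac{\sigma^2\Delta w_t}{w_t}=s^2\,\mathbb E_{\mathbb Q}\Big[G_t^2\Big(\frac{|b-Z_t|^2}D-1\Big)\Big].$$
In $L^{4p}(\mathbb P)$ we have $|b-Z_t|^2/D=\mu^2+O(\delta)$. In the same space $G_t^2=e^{(2\kappa+s^2)t}+O(\sqrt\delta)$, because $\|\sigma W_t\|_{8p}\le C\sqrt{p/D}$. Hence
$$|\nabla\log w_t(x)|\le C\sqrt D,\qquad q(t,x)=s^2(\mu^2-1)e^{(2\kappa+s^2)t}+O(\sqrt\delta).\tag{4.7}$$
The same estimates hold at all earlier times.

**Step 2: a forward–backward system.** Now let $|x|\le\delta^2\sqrt D$ and $\tau=t\wedge\inf\{r:|Z_r|=\delta\sqrt D\}$. For small $\delta_0$, (4.2) and (4.6) give
$$\mathbb Q(\tau<t)\le e^{C\delta D}(C\delta)^{2D}\le2^{-D}.$$
For $r\le\tau$ set
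$$Y_r=\langle v,Z_r\rangle,\qquad\hat m_r=\langle v,m_{t-r}\rangle,\qquad g_r=\partial_v\log w_{t-r}(Z_r),\qquad q_r=q(t-r,Z_r),$$
and let $a_r=\sigma^2|Z_r-m_{t-r}|^2$. Then $a_r\le4s^2\delta^2$ and $|q_r|\le C$.

The density process of $\mathbb Q$ is $w_{t-r}(Z_r)/w_t(x)$. By Girsanov's theorem,
$$dY_r=\big(\kappa(Y_r-\hat m_r)+a_rg_r\big)dr+dN_r\tag{4.8}$$
up to time $\tau$, where $N$ is a $\mathbb Q$-martingale with $d\langle N\rangle_r=a_r\,dr$.

Differentiating (4.1) gives
$$\partial_t\partial_vw=\mathcal L_t\partial_vw+\kappa\,\partial_vw+\langle v,x-m_t\rangle\,q\,w.$$
Define
$$\Gamma_r=e^{\kappa r}g_r+\int_0^re^{\kappa u}q_u(Y_u-\hat m_u)\,du.\tag{4.9}$$
By Itô's formula, $w_{t-r}(Z_r)\Gamma_r$ has no drift under $\mathbb P$. Thus $\Gamma_{r\wedge\tau}$ is a bounded $\mathbb Q$-martingale. On $\{\tau=t\}$ we have $g_\tau=\langle v,b\rangle-Y_t$, and in all cases $|g_\tau|\le C\sqrt D$.

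**Step 3: closing the estimate.** Consider the finite quantities
$$g^*=\sup_{r\le t}\mathbb E_{\mathbb Q}|g_{r\wedge\tau}|,\qquad Y^*=\mathbb E_{\mathbb Q}\sup_{r\le\tau}|Y_r-e^{\kappa r}Y_0|.$$
Variation of constants in (4.8) and Doob's inequality give $Y^*\le C(1+\delta^2g^*)$. The martingale property of (4.9) gives
$$g^*\le C(1+|Y_0|+Y^*)+C\sqrt D\,2^{-D}.$$
For small $\delta_0$ these imply $Y^*\le C(1+\delta^2|Y_0|)$.

In the identity $g_0=\mathbb E_{\mathbb Q}\Gamma_\tau$ we now make four replacements:

- dropping $\hat m_u$ and $\langle v,b\rangle$ costs $C$;
- replacing $Y_u$ by $e^{\kappa u}Y_0$ costs $CY^*$;
- replacing $q_u$ by its leading term from (4.7) costs $C\sqrt\delta\,|Y_0|$;
- using on $\{\tau<t\}$ the expression obtained on $\{\tau=t\}$ costs $C\sqrt D\,2^{-D}$.

Up to an error $C(1+\sqrt\delta|Y_0|)$, the value $g_0$ is therefore
$$\Big(-e^{2\kappa t}+s^2(\mu^2-1)\int_0^te^{2\kappa u+(2\kappa+s^2)(t-u)}du\Big)Y_0=-e^{2\kappa t}\big(1-(\mu^2-1)(e^{s^2t}-1)\big)Y_0.$$
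This equals $-\psi_tY_0$. ∎

### 4.3 Proof of Theorem 3.1

Since (1.2) commutes with orthogonal maps, we may take $\mathcal B=I_D$. We assume the hypotheses of Theorem 3.1, and constants may depend on its data. The phrase *for large $\alpha$* means for $\alpha\ge C\mathbf d\log(2\mathbf d)$ with a suitable $C$. We use repeatedly that, for any fixed $C',c'>0$,
$$(C'\alpha)^{\mathbf d}e^{-c'\alpha}\le1\qquad\text{for large }\alpha.\tag{4.10}$$

Suppose that $\alpha\ge1$ and $|m_r|_\infty\le1$ for $r<t$. Integration over $[-1/\alpha,1/\alpha]^D$, together with (T2) and (4.4), gives
$$\int e^{-\alpha\mathcal E}w_t\,dx\ge(C\alpha)^{-D}.\tag{4.11}$$

**Proposition 4.5 (localization).** For every $\beta\in(0,1)$ there are $\varepsilon_0\in(0,1)$ and $c,D_0>0$ with the following property. If $D\ge D_0$, $\alpha$ is large, $t\le T$, and $|m_r|_\infty\le\varepsilon_0$ for $r<t$, then
$$\int_{|x|>\beta\sqrt D}|x|\,d\Pi_t\le e^{-cD}.$$

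*Proof.* **Case (i).** A block $y$ of $x$ with $|y|^2\ge\beta^2d_\ell/2$ satisfies $f_\ell(y)\ge c|y|^2/\mathbf d$. This follows from (Q) if $|y|^2\ge2\Lambda^2d_\ell$, and from $f_\ell(y)\ge\omega(\beta/2)$ otherwise.

If $|x|>\beta\sqrt D$, such blocks carry at least half of $|x|^2$, so $\mathcal E(x)\ge c|x|^2/\mathbf d$. By (4.4) and (4.11), the integral is at most $(C\alpha e^{-c\alpha/\mathbf d})^D$. This is at most $e^{-D}$ by (4.10).

**Case (ii).** Here we cannot afford the factor $\alpha^D$. Let $h\in(0,1)$ be small, and put
$$J_\ell=\int_{[-h,h]^{d_\ell}}e^{-\alpha f_\ell}\,dy,\qquad J=\prod_\ell J_\ell.$$
For large $\alpha$, (T2) gives $J_\ell\ge(C\alpha)^{-d_\ell}$, and then (4.10) gives $e^{-\alpha\omega(h)}\le h^{3d_\ell}J_\ell$.

Call a block $y$ of $x$ *bad* if $|y|_\infty>h$, and let $n(x)$ be the total dimension of the bad blocks. For $n\ge1$, at most $(eD/n)^n$ sets of blocks have total dimension $n$. An $n$-dimensional ball of radius $R\sqrt D$ has volume at most $(CR\sqrt{D/n})^n$. Consequently,
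$$\int_{|x|\le R\sqrt D,\ n(x)=n}e^{-\alpha\mathcal E}dx\le J\big(Ch^3R(D/n)^{3/2}\big)^n\le J(hR)^ne^{ChD}.$$
The last step uses $(a/n)^n\le e^a$ with $a=ChD$. The final bound also holds for $n=0$.

By (4.3), $\int e^{-\alpha\mathcal E}w_t\,dx\ge Je^{-C(h+\varepsilon_0)D}$ when $h$ and $\varepsilon_0$ are small. Thus every measurable set $S\subset\{|x|\le R\sqrt D,\ n(x)=n\}$ satisfies
$$\Pi_t(S)\le e^{C(h+\varepsilon_0)D}(hR)^n\sup_Sw_t,\tag{4.12}$$
with $C$ independent of $h,\varepsilon_0,R$. We apply this to three regions.

*Far points.* For $R\ge1$, (4.4) and (4.12) bound the mass of $\{R/2<|x|/\sqrt D\le R\}$ by $(C/R)^D$. Summing over dyadic shells, we find $R_0$, independent of $h$ and $\varepsilon_0$, such that $\{|x|>R_0\sqrt D\}$ contributes at most $e^{-D}$ for $D\ge2$. From now on $hR_0\le1$.

*Points with few bad coordinates.* Let $|x|>\beta\sqrt D$ and $n(x)\le\nu^2D$, where $\nu>0$ is to be chosen and $h\le\nu\beta$. Then
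$$|\langle b,x\rangle|\le K|x|_1\le K\big(hD+\sqrt{n(x)}\,|x|\big)\le2K\nu\sqrt D\,|x|.$$
Lemma 4.3 and Young's inequality give
$$\bar w_t(x)\le e^{8K^2\nu^2D/\theta}\big(e^{-\theta\beta^2D/32}+\mathbb P(G_t<\tfrac12)\big).$$
Here $\mathbb P(G_t<\frac12)\le\mathbb P(\sigma W_t<-\log2)\le e^{-cD}$. We may therefore fix $\nu,c_1>0$ such that $\bar w_t(x)\le e^{-2c_1D}$ for large $D$. By (4.3), $w_t(x)\le e^{-c_1D}$ if $\varepsilon_0$ is small.

*Points with many bad coordinates.* If $n>\nu^2D$ and $h$ is small, then
$$(hR_0)^n\sup w_t\le(hR_0)^{\nu^2D}e^{K^2D/2}\le e^{-c_1D}.$$

By (4.12), the set $\{\beta<|x|/\sqrt D\le R_0\}$ contributes at most
$$R_0\sqrt D\,(D+1)\,e^{C(h+\varepsilon_0)D-c_1D}.$$
It remains to decrease $h$ and $\varepsilon_0$ until $C(h+\varepsilon_0)\le c_1/2$. ∎

**Proposition 4.6 (blockwise Laplace principle).** Let $\varepsilon>0$ be sufficiently small, let $\alpha$ be large, and let $t\le T$. If $|m_r|_\infty\le\varepsilon$ for all $r<t$, then $|m_t|_\infty\le3\varepsilon/4$.

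*Proof.* Fix $\delta\le\delta_0$ such that $C\sqrt\delta\le\theta/2$ in (4.5). Let $\beta=\delta^2/2$, take $\varepsilon_0$ from Proposition 4.5, and assume $\varepsilon\le\min\{\varepsilon_0,\beta\}$. Choose $D_1\ge\max\{D_0,1/\delta\}$ so that the bound in Proposition 4.5 is at most $\varepsilon/4$ for $D\ge D_1$.

Suppose first that $D<D_1$. Lemma 4.1 gives $\int|x|w_t\,dx\le C\,\mathbb E|X_t|\le C$. By (T1) and (4.11), for large $\alpha$,
$$|m_t|_\infty\le\varepsilon/4+C(C\alpha)^{D_1}e^{-\alpha\omega(\varepsilon/4)}\le3\varepsilon/4.$$

Now let $D\ge D_1$ and $\Omega=\{|x|\le\beta\sqrt D\}$. Fix $\ell$ and write $x=(y,z)$, where $y$ is the $\ell$-th block. Apply (4.5) in each coordinate direction of this block, and integrate along segments starting at $(0,z)$. For $(y,z)\in\Omega$ and $|y'|_\infty\le1/\alpha\le\beta$, this gives
$$\frac{w_t(y,z)}{w_t(0,z)}\le e^{C|y|_1-\frac12(\psi_t-\theta/2)|y|^2},\qquad\frac{w_t(y',z)}{w_t(0,z)}\ge e^{-Cd_\ell}.$$

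By separability, the conditional density of $y$ given $z$ under $\Pi_t$ is proportional to $e^{-\alpha f_\ell(y)}w_t(y,z)$. By (T2), its normalizing constant is at least $(C\alpha)^{-d_\ell}w_t(0,z)$. Using $|y|_\infty\le e^{|y|_1}$, we obtain
$$\int_{\Omega\cap\{|y|_\infty>\varepsilon/4\}}|y|_\infty\,d\Pi_t\le(C\alpha)^{d_\ell}\int_{|y|_\infty>\varepsilon/4}e^{-\alpha f_\ell(y)+C|y|_1-\frac12(\psi_t-\theta/2)|y|^2}dy.\tag{4.13}$$

In case (ii) we have $\psi_t\ge\theta$, so the integrand has Gaussian decay. In case (i) we have $|\psi_t|\le C$, and on the domain of integration
$$\alpha f_\ell(y)\ge\tfrac\alpha2\,\omega(\varepsilon/4)+C'\big(|y|^2/\Lambda-\Lambda d_\ell\big)\qquad\text{for }\alpha\ge2C'.$$
A large fixed $C'$ again gives Gaussian decay. In both cases (4.13) is at most $(C\alpha)^{d_\ell}e^{-\alpha\omega(\varepsilon/4)/2}$, which is at most $\varepsilon/4$ by (4.10).

The sets $\Omega^c$ and $\{|y|_\infty\le\varepsilon/4\}$ each contribute at most $\varepsilon/4$ to $\int|y|_\infty\,d\Pi_t$. Since $\ell$ was arbitrary, the claim follows. ∎

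*Proof of Theorem 3.1.* We may assume that $\varepsilon$ is small. The hypothesis of Proposition 4.6 is empty at $t=0$, so $|m_0|_\infty\le3\varepsilon/4$. The same proposition excludes a first time at which $|m_t|_\infty=\varepsilon$. This proves the first claim.

Since $\frac d{dt}\mathbb EX_t=-\lambda(\mathbb EX_t-m_t)$, we have $|\mathbb EX_t|_\infty\le K+1$. Itô's formula then yields
$$\frac d{dt}\mathcal V_k=-2\lambda\mathcal V_k+\lambda(\mathbb EX_t)_k(m_t)_k+\frac{s^2}{2D}\mathbb E|X_t-m_t|^2\le-2\lambda\mathcal V_k+s^2\mathcal V_\infty+C\varepsilon.$$
Integrating and maximizing over $k$ gives
$$e^{2\lambda t}\mathcal V_\infty(\rho_t)\le\mathcal V_\infty(\rho_0)+C\varepsilon+s^2\int_0^te^{2\lambda r}\mathcal V_\infty(\rho_r)\,dr,$$
with $C$ independent of $\varepsilon$. Grönwall's inequality, followed by a rescaling of $\varepsilon$, proves the second claim. ∎

### 4.4 Proof of Theorem 3.2

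Constants now depend only on $\lambda,s,T,\mu$, and $D$ is sufficiently large.

*Proof of (a).* Let $p_1$ and $p_2$ be the densities of $\mathcal N(2e_1,I_D/D)$ and $\mathcal N(0,I_D/(4D))$. For $\alpha=D/2$, a constant multiple of $e^{-\alpha\mathcal E}$ lies between $p_1$ and $p_1+(\sqrt e/2)^Dp_2$. Note that $\sqrt e<2$. Put
$$S=\{|x-2e_1|\le3/2,\ |x_1-2|\le1/2\}.$$

Suppose that $|m_r|\le4$ for $r<t$. By (4.3), $w_t(x)\le e^{C\sqrt D(1+|x|)}$ everywhere, and $w_t\ge e^{-C\sqrt D}$ on $S$. Gaussian concentration gives $\int_{S^c}p_1\le e^{-cD}$. It also gives $\int e^{C\sqrt D|x|}p_i\le e^{C'\sqrt D}$ for each fixed $C$. The Cauchy–Schwarz inequality now yields
$$\int_{S^c}(1+|x|)\,d\Pi_t\le e^{-cD}.$$
Since $S$ is convex, $\operatorname{dist}(m_t,S)\le2e^{-cD}$. Thus $|m_t|<4$ and $(m_t)_1\ge1$. By continuity, these bounds hold on all of $[0,T]$. Hence $\mathbb E(X_T)_1\ge1-e^{-\lambda T}$, and the claim follows. ∎

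For (b) and (c), let $v$ be the first column of $\mathcal B$, and let $S$ now be the segment $[0,\sqrt D]\,v$. Both parts rest on the fact that the density becomes exponentially larger at a point of $S$ than near the minimizer.

**Lemma 4.7.** In case (b), and in case (c) for a suitable frame, the density of $\rho_t$ is proportional to a function $w_t$ that satisfies $\rho_t\ge C^{-D}w_t$ and the lower bound in (4.4). Moreover, there are $t_0<T$ and $c_1\in(0,1)$, independent of $D$, and a point $x^\sharp\in S$ with $|x^\sharp|\ge1$, such that for $t\in[t_0,T]$,
$$\log w_t(x)\le C\sqrt D\,(|x|+M_t)\qquad\text{for all }x,\tag{4.14}$$
$$\log w_t(x)\ge c_1D\qquad\text{if }|x-x^\sharp|+M_t\le c_1\sqrt D.\tag{4.15}$$

*Proof.* **Case (b).** Everything except (4.15) follows from Lemmas 4.1 and 4.2. Choose $t_0<T$ with $\chi_{t_0}>1$, so that $\psi_t\le-c$ on $[t_0,T]$. Apply Proposition 4.4 with $m\equiv0$ and a small fixed $\delta$, and integrate from $0$ to $x^\sharp=\delta^2\sqrt D\,v$. This gives
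$$\log\bar w_t(x^\sharp)\ge c\delta^4D-C\sqrt D.$$
Now (4.3) implies (4.15).

**Case (c).** Let $t_0=T/2$. Choose an even $n$ with $cD\le n\le D$ such that $b_*=\mu\sqrt{D/n}$ satisfies $b_*^2(1-e^{-s^2t_0})\ge2$. Put
$$b=b_*\sum_{k\le n}e_k,\qquad v=n^{-1/2}\sum_{k\le n}(-1)^ke_k.$$
Since $v\perp b$ and $|b|=\mu\sqrt D$, there is a frame with first column $v$ in which $b$ has the form required in (3.1).

Given the deterministic path $m$, the standard coordinates of (1.3) are independent. Each has the law of (1.2) in dimension one. We may thus take $w_t(x)=\prod_kw_t^{(k)}(x_k)$ and apply Lemmas 4.1 and 4.2 to each factor, with $b_*\le C$ in place of $K$. Multiplying the resulting bounds proves everything except (4.15).

For $k\le n$, the function $\phi_t=\log\bar w_t^{(k)}$ is
$$\phi_t(u)=\log\mathbb E\exp\big(b_*G_tu-G_t^2u^2/2\big),$$
where $G$ and $\kappa$ are those of dimension one. We have $\phi_t(0)=0$ and, for $t\ge t_0$,
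$$\phi_t''(0)=b_*^2\operatorname{Var}G_t-\mathbb EG_t^2=e^{(2\kappa+s^2)t}\big(b_*^2(1-e^{-s^2t})-1\big)\ge1.$$
Also $|\phi_t'''|\le C$ on $[-1,1]$. Hence $\phi_t(\eta)+\phi_t(-\eta)\ge\eta^2/2$ for a small fixed $\eta\in(0,1)$. With $x^\sharp=\eta\sqrt n\,v$, we get
$$\sum_k\log\bar w_t^{(k)}(x_k^\sharp)\ge n\eta^2/4.$$

Let $\Delta_k=|x_k-x_k^\sharp|+(\int_0^t(m_r)_k^2\,dr)^{1/2}$. Using (4.3) for small $\Delta_k$ and (4.4) otherwise, we find
$$\log w_t^{(k)}(x_k)\ge\log\bar w_t^{(k)}(x_k^\sharp)-C(\Delta_k+\Delta_k^2).$$
Since $\sum_k\Delta_k^2\le(|x-x^\sharp|+M_t)^2$, summing over $k$ proves (4.15) for small $c_1$. ∎

*Proof of (b) and (c).* **Step 1: the consensus point stays near $S$.** The objective satisfies $\operatorname{dist}(x,S)^2\le\mathcal E(x)\le|x|^2$. Let $\alpha\ge2$. Jensen's inequality and integration over $[-1/\alpha,1/\alpha]^D$ give
$$\alpha\int\mathcal E\,d\Pi_t\le\log\int e^{\alpha\mathcal E}d\Pi_t=-\log\int e^{-\alpha\mathcal E}d\rho_t\le C(D\log\alpha+M_t^2).$$
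Hence $|m_t|^2\le C(D+M_t^2)$, and Grönwall's inequality gives $|m_t|\le C\sqrt D$. It follows that
$$\int\operatorname{dist}(x,S)\,d\Pi_t\le\epsilon_\alpha\sqrt D,\qquad\epsilon_\alpha=C\sqrt{(\log\alpha)/\alpha}.$$
The function $|x|-\langle v,x\rangle$ is $2$-Lipschitz and vanishes on $S$. Therefore
$$\langle v,m_t\rangle\ge\int|x|\,d\Pi_t-2\epsilon_\alpha\sqrt D\ge|m_t|-2\epsilon_\alpha\sqrt D.\tag{4.16}$$

**Step 2: it cannot stay near the minimizer.** We claim that $M_T^2\ge cD$. Choose $c_2\in(0,c_1/3]$ with $2Cc_2\le c_1/2$, where $C$ is the constant in (4.14). If $M_T>c_2\sqrt D$, there is nothing to prove.

Otherwise, let $t\in[t_0,T]$ and $V_\alpha=(\pi/\alpha)^{(D-1)/2}$. By (4.14),
$$\int_{|x|\le c_2\sqrt D}e^{-\alpha\mathcal E}w_t\,dx\le2\sqrt D\,V_\alpha\,e^{c_1D/2}.$$
On the cylinder $\{|x^\sharp|-1\le y_1\le|x^\sharp|,\ \sum_{k\ge2}y_k^2\le c_2^2D\}$, estimate (4.15) applies and the first component of $\mathcal E$ is at most $1$. For $\alpha\ge c_2^{-2}$, Markov's inequality for the remaining Gaussian integral gives
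$$\int e^{-\alpha\mathcal E}w_t\,dx\ge\tfrac12V_\alpha\,e^{c_1D-\alpha}.$$
If $\alpha\le c_1D/4$, it follows that $\Pi_t(|x|\le c_2\sqrt D)\le1/2$. For $\alpha\ge C$, (4.16) then gives $|m_t|\ge c_2\sqrt D/4$ on $[t_0,T]$. This proves the claim.

**Step 3: the population follows.** Steps 1 and 2 give
$$\int_0^T|m_t|\,dt\ge\frac{M_T^2}{\sup_t|m_t|}\ge c\sqrt D.$$
Since $\langle v,b\rangle=0$, (4.16) yields
$$\mathbb E\langle v,X_T\rangle=\lambda\int_0^Te^{-\lambda(T-t)}\langle v,m_t\rangle\,dt\ge(c-2\epsilon_\alpha)\sqrt D.$$
For $\alpha\ge C$ we conclude that $\mathcal V_1(\rho_T)\ge\frac12(\mathbb E\langle v,X_T\rangle)^2\ge cD$. ∎

## 5 Conclusions

A weight parameter independent of the ambient dimension requires neither a splitting of the dynamics nor knowledge of the separating frame. Isotropic CBO achieves it because, near the minimizer, its density behaves in each block like a Gaussian with precision proportional to $1-\mu^2(1-e^{-s^2t})$. When this quantity turns negative, components of quadratic growth still confine the weighted law, whereas a plateau need not. Anisotropic noise avoids this failure when it is aligned, and can suffer it for arbitrarily small $\mu$ and $T$ when it is not.

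Our results are for the mean-field dynamics with Gaussian initial data on a fixed horizon, and we have not optimized the dependence of $C_0$ on $T$ and $\varepsilon$. The critical case $\chi_T=1$, other initial laws, and non-orthogonal frames remain open.
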